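# Layerwise Hessian Traces Multiply: Tight Generalization Bounds for Fine-Tuning from Curvature at a Single Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Li and Zhang measure the generalization of a fine-tuned network by summing, over layers, the distance from the pretrained weights times the square root of the Hessian trace. The Hessians are evaluated only at the fine-tuned weights, and the accompanying bound has a remainder that grows with the size of the network. We ask what these measurements certify without the remainder.

For ReLU networks of any fixed depth $L$, we determine the worst-case generalization gap, up to logarithms, as a function of all layerwise distances, traces and norms. The term of each layer must be multiplied by a curvature factor for every hidden layer above it. The plain sum is therefore right for two layers. From zero initialization it certifies exactly the rate $n^{-1/(2L-2)}$, and from an arbitrary pretrained model with $L\ge3$ it certifies nothing. We also characterize the activations for which the two-layer bound holds, and show that measuring the Hessians only on training inputs costs exactly one more factor.

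## 1 Introduction

Two quantities are easy to measure after fine-tuning: how far each layer has moved, and how curved the loss is where training stopped. Let $\alpha_i$ bound the Frobenius distance of layer $i$ from its pretrained value. Let $\tau_i^2$ bound the trace of the loss Hessian of that layer over the support of the data. For distance-regularized fine-tuning on $n$ examples, Ju, Li and Zhang [7] obtain the leading term

$$\frac{\Gamma}{\sqrt n},\qquad \Gamma=\sum_{i=1}^L\alpha_i\tau_i. \tag{1}$$

They report that their Hessian measures track observed generalization gaps and are many orders of magnitude smaller than norm-based bounds.

Expression (1) is unusual. It adds over layers where norm-based bounds multiply, and it uses a single point of weight space. In [7], the widths and the products of norms appear in the constant of an $O(n^{-3/4})$ remainder. This leaves open the following question.

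> *When the network is large compared with the sample, how much generalization do the layerwise Hessians at the fine-tuned weights certify?*

We answer this for ReLU networks. Let $M_j$ bound the spectral norm of the entrywise absolute value of layer $j$. This norm is at most the Frobenius norm. Define

$$\Phi(\epsilon)=\sum_{i=1}^L\alpha_i\tau_i\prod_{j=i+1}^{L-1}\frac{M_j\tau_j}{\epsilon}, \tag{2}$$

where empty products equal one. Apart from trivial caps, the worst-case gap is the solution of $\Phi(\epsilon)=\epsilon\sqrt n$. The upper bound allows any pretrained model and any input dimension, and depends logarithmically on the width. It needs no smoothness and no lower bound on pre-activations.

| Networks | Generalization gap | Statement |
|---|---|---|
| ReLU, pretrained, $(\alpha,\tau,M)$ given | solution of $\Phi(\epsilon)=\epsilon\sqrt n$ | Theorem 2.1 |
| ReLU, pretrained, $L\ge3$, only $\Gamma$ given | constant | Corollary 2.2(a) |
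| ReLU, zero initialization, only $\Gamma$ given | $\Gamma n^{-1/(2L-2)}$ | Corollary 2.2(b) |
| Two layers, pretrained, activation $\phi$ | $(K(\phi)\alpha_1\tau_1+\alpha_2\tau_2)/\sqrt n$ | Theorem 2.3 |

*Table 1: Results up to logarithms and depth-dependent constants. The first three rows have matching lower bounds. In the last, the constant $K(\phi)$ of (5) is necessary.*

### 1.1 Related work

**Curvature.** The closest results are [7] and its successor [22]. Both assume Lipschitz Hessians and have size-dependent remainders, and [7] asks for an extension to ReLU. Our lower bounds let the dimension grow with $n$, so they concern what survives without those remainders.

Other bounds for deterministic networks use additional information. Examples are smoothness [10], interlayer Jacobians with smooth activations [20], the size of pre-activations [14], and feature spectra together with widths [11]. Layerwise products of norm and curvature also appear in [17, 19]. Flatness alone is known not to determine generalization [5, 21]. The measure (1) includes distances, and it is invariant under rescaling a layer of both networks.

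**Norms and sparsity.** Golowich, Rakhlin and Shamir [6] give size-independent bounds in terms of products of Frobenius norms. For two layers, [4, 9, 13] allow a nonzero initialization. These bounds charge for a unit whether or not it is active.

Awasthi et al. [2] study sparsely activated two-layer ReLU networks, and Li et al. [12] prove nearly tight dimension-free bounds for them. The case of ReLU with zero initialization in Theorem 2.3 is a bound of that kind, and we do not claim it as new. We know of no earlier matching upper and lower bounds for (1) at general depth.

**Techniques.** Lemma 2.5 combines layer peeling [16] with a union over units and scales, which Lei and Xie [9] use for one hidden layer. Localization through $\ell_\infty$ covers comes from Srebro, Sridharan and Tewari [18]. The danger posed by inactive units with large weights was noted in [15], and our lower bounds quantify it.

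**Organization.** Section 2 states the results and the main lemmas. Section 3 proves the lower bounds. Section 4 discusses what remains open. Appendix A proves the upper bounds.

## 2 Generalization Bounds from Hessians at a Single Point

### 2.1 Problem setup

The training examples $(x_t,y_t)$, $t=1,\dots,n$, are drawn independently from a distribution with input support $\mathcal X$ and labels in $[-1,1]$. A network of depth $L\ge2$, with hidden widths at most $m$, computes

$$z_0=x,\qquad h_i=W_iz_{i-1},\qquad z_i=\phi(h_i)\ \ (i<L),\qquad f_W(x)=h_L\in\mathbb R.$$

The pretrained weights $W^{(s)}$ do not depend on the sample, and a superscript $(s)$ marks their activations. The loss is $\frac12(f-y)^2$. Its population and training averages are $\mathcal L$ and $\hat{\mathcal L}$.

Backpropagation gives $g_L=1$ and $g_i=\phi'(h_i)\odot W_{i+1}^\top g_{i+1}$, where $\phi'(0)=0$ for ReLU. Set

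$$J_i(W,x)=\|g_i\|\,\|z_{i-1}\|=\|\nabla_{W_i}f_W(x)\|_F.$$

A ReLU network is piecewise linear in each layer. Hence the loss Hessian $\mathbf H_i$ of layer $i$ is positive semidefinite and

$$\operatorname{tr}\mathbf H_i=J_i^2.$$

At a kink we take this as the definition. For a twice-differentiable activation, $J_i^2$ is the trace of the Gauss–Newton part of $\mathbf H_i$. If $|f_W(x)|\le1$, it is at most $\max_{y=\pm1}\operatorname{tr}\mathbf H_i$, because the trace is affine in $y$ and equals $J_i^2$ at $y=f_W(x)$.

Fix $\tau_i,M_i>0$ and $0\le\alpha_i\le M_i$, with $\alpha\neq0$. Write $\|W_i\|_+$ for the spectral norm of the entrywise absolute value $|W_i|$. The *norm constraints* are

$$\|W_i-W_i^{(s)}\|_F\le\alpha_i,\qquad \|W_i\|_+\le M_i\qquad(1\le i\le L). \tag{3}$$

The class $\mathcal W(\alpha,\tau,M)$ consists of all $W$ that satisfy (3) and

$$|f_W(x)|\le1,\qquad J_i(W,x)\le\tau_i\qquad(x\in\mathcal X,\ 1\le i\le L). \tag{4}$$

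The class $\mathcal W(\alpha,\tau)$ omits the constraints involving $M$. Condition (4) concerns $W$ alone. It need not hold at nearby weights or at $W^{(s)}$.

**Notations.** The *gap* of a nonempty class is $\sup_W(\mathcal L(f_W)-\hat{\mathcal L}(f_W))$. For a single network, put

$$\Gamma(W)=\sum_{i}\|W_i-W_i^{(s)}\|_F\,\sup_{x\in\mathcal X}J_i(W,x).$$

Let $\lambda=\log(4mn)$ and $\Delta=\sqrt{2\log(1/\delta)/n}$. Constants $C$ are absolute, and $c_L,C_L>0$ depend only on $L$. We use the convention $0/0=0$.

### 2.2 Tight bounds for deep ReLU networks

The function $\Phi$ is positive and nonincreasing, so $\Phi(\epsilon)=\epsilon\sqrt n$ has a unique solution $\epsilon_n$. Define

$$\epsilon_*=\min\{\epsilon_n,\ 1,\ M_1\tau_1,\dots,M_L\tau_L\}.$$

**Theorem 2.1.** *Let $\phi$ be ReLU, and fix any $n,L,\alpha,\tau,M$ as above.*

*(a) For every pretrained network and every distribution, with probability at least $1-\delta$, the gap of $\mathcal W(\alpha,\tau,M)$ is at most $C_L\lambda^{7/2}\epsilon_*+\Delta$.*

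*(b) There are a pretrained network of width at most $2n+1$ and a distribution for which this gap is at least $c_L\epsilon_*$ on every training sample.*

For $L=2$, we have $\Phi=\alpha_1\tau_1+\alpha_2\tau_2$. So (1) holds up to logarithms, with no Taylor remainder. Deeper networks behave differently.

**Corollary 2.2.** *Let $\phi$ be ReLU, $\Gamma>0$ and $n\ge1$. Consider the networks with $\Gamma(W)\le\Gamma$ and $|f_W|\le1$ on $\mathcal X$.*

*(a) If $L\ge3$, there are a pretrained network and a distribution such that, on every sample, one of these networks has training loss $0$ and population loss at least $1/4$. This remains true if the supremum in $\Gamma(W)$ is taken over the whole unit ball.*

*(b) If $W^{(s)}=0$, then with probability at least $1-\delta$ their gap is at most*

$$C_L\lambda^{7/2}\,\Gamma n^{-1/(2L-2)}+\Delta.$$

*For some distribution, the gap is at least $c_L\min\{1,\Gamma n^{-1/(2L-2)}\}$ on every sample, already with hidden width two.*

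The Hessian distance $v_i^\top\mathbf H_iv_i$ of [7], where $v_i$ is the displacement of layer $i$, is at most $\|v_i\|^2\operatorname{tr}\mathbf H_i$. The lower bounds therefore apply to it as well.

### 2.3 Other activations, and Hessians on the training set

For two layers, the validity of (1) is decided by one number. Let $K(\phi)\in[0,\infty]$ be the least $K$ such that

$$|\phi(s)-\phi(s')|\le K\,|s-s'|\max\{|\phi'(s)|,|\phi'(s')|\}\qquad\text{for all }s,s'. \tag{5}$$

**Theorem 2.3.** *Let $L=2$.*

*(a) If $K(\phi)<\infty$, then with probability at least $1-\delta$ the gap of $\mathcal W(\alpha,\tau)$ is at most*

$$C\lambda^{5/2}\,\frac{K(\phi)\alpha_1\tau_1+\alpha_2\tau_2}{\sqrt n}+\Delta.$$

*(b) For every $n$ and every $0<K'<K(\phi)$, there are a pretrained network with two hidden units and a distribution with the following property. On every sample, some $W$ with $|f_W|\le1$ on $\mathcal X$ has training loss $0$, population loss at least $1/4$, and $\Gamma(W)/\sqrt n\le\sqrt2/K'$.*

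Every convex activation has $K\le1$. This includes ReLU, leaky ReLU and softplus.

The three example activations in [7] all have $K=\infty$. For sigmoid and tanh, take $s=-s'\to\infty$. For GELU, take $s$ to be its minimizer and let $s'\to-\infty$. For sigmoid and tanh, $\phi''$ also decays exponentially, so (b) persists when $J_1^2$ is replaced by the trace of the positive part of $\mathbf H_1$.

Following [7], condition (4) involves unseen inputs. The next result shows what they contribute. Let $\bar\Phi$ be (2) with each product extended to $j=L$.

**Theorem 2.4.** *Let $\phi$ be ReLU, let the labels be $\pm1$, and fix $\epsilon>0$. Call a training example certified for $W$ if $y_tf_W(x_t)\ge\epsilon$ and $J_i(W,x_t)\le\tau_i$ for all $i$.*

*(a) With probability at least $1-\delta$, every $W$ satisfying (3) has*

$$\Pr[yf_W(x)\le0]\le\frac{\#\{\text{uncertified examples}\}}{n}+C_L\sqrt\lambda\,\frac{\bar\Phi(\epsilon)}{\epsilon\sqrt n}+\Delta.$$

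*(b) Suppose $\min_jM_j\tau_j\ge C_L\epsilon$ and $\bar\Phi(\epsilon)\ge C_L\epsilon\sqrt n$. Then there are a pretrained network and a distribution such that, on every sample, some $W$ satisfying (3) certifies all examples and has error at least $1/2$.*

Thus measuring curvature on unseen inputs removes exactly the factor $M_L\tau_L/\epsilon$.

**Other losses.** Theorems 2.1(a) and 2.3(a) follow from bounds on the Rademacher complexity of the outputs. They therefore apply, with the same $J_i$, to any bounded Lipschitz loss. For the consistent loss of [7] with a binary confusion matrix $F$, the right-hand sides are multiplied by $2\|(F^{-1})^\top\|_{1,\infty}$.

### 2.4 Proof overview

The class defined by (4) is not convex, and the Hessian can be huge between two of its members. We therefore compare members directly, using derivatives only at the two endpoints.

Fix the inputs $x_1,\dots,x_n$, and let $\sigma$ be a vector of independent random signs. For $c\ge1$, call $\Psi\subset[-c,c]^n$ *$c$-regular* if

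$$\mathbb E\sup_{\psi\in\Psi}\Big|\sum_{t\in I}\sigma_t\psi_t\Big|\le c\sqrt{\lambda|I|}\qquad\text{for all }I\subset[n].$$

Let $\mathcal A=\{k/(2\sqrt m):k=1,\dots,m\}$. Fix offsets $b^u\in\mathbb R^n$ for at most $m$ units $u$, and a scale vector $\rho\in[0,\infty)^n$. A family $h=(h^u)$ is *admissible for $(b,\rho,\Psi)$* if

$$h^u=b^u+A_u\,\rho\odot\psi^u,\qquad \psi^u\in\Psi,\quad A_u\in\mathcal A,\quad\sum_uA_u^2\le1.$$

Every layer of a fine-tuned network has this form. Define

$$\rho_0(x)=0,\qquad\rho_l(x)=M_l\rho_{l-1}(x)+\alpha_l\|z^{(s)}_{l-1}(x)\|.$$

**Lemma 2.5.** *Let $\phi$ be ReLU. For each $l$ there is a $C_L$-regular set $\Psi_l$ such that every $W$ satisfying (3) has the following properties.*

1. *For all $x$, $\|h_l(x)-h_l^{(s)}(x)\|\le\rho_l(x)$.*
2. *Its layer-$l$ pre-activations on the sample are admissible for $(h_l^{(s)},\rho_l,\Psi_l)$.*

*For $l=1$, this holds for any activation and does not involve $M$.*

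The main tool is a comparison of two networks. For $a\in\mathbb R^m$ and an admissible $h$, put

$$T=\sum_ua_u\langle\sigma,\phi(h^u)\rangle,\qquad Q^2=\sum_ua_u^2\|\rho\odot\phi'(h^u)\|^2,\qquad U^2=\sum_u\|\phi(h^u)\|^2.$$

Primes denote the same quantities for a second pair $(a',h')$.

**Lemma 2.6.** *Let $K=K(\phi)<\infty$, let $\Psi$ be $c$-regular, and fix a finite set of pairs $(a,h)$ admissible for $(b,\rho,\Psi)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le Cc\lambda^{5/2}$ such that any two pairs in the set satisfy*

$$|T-T'|\le Z\big[K(Q+Q')+\|a-a'\|(U+U')\big].$$

*The same holds on any subset of the coordinates.*

For two layers, $Q\le\sqrt n\,\alpha_1\tau_1$ and $U\le\sqrt n\,\tau_2$, which gives Theorem 2.3(a). For deeper networks, $Q$ involves $\rho_{L-1}\|g_{L-1}\|$, whereas the Hessian controls $\|z_{L-2}\|\|g_{L-1}\|$. The two can be related wherever the output is large. For $\epsilon>0$, define

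$$\Lambda_0=0,\qquad\Lambda_l=\frac{\tau_l}{\epsilon}\,(2M_l\Lambda_{l-1}+\alpha_l).$$

Unrolling this recursion gives

$$\epsilon\Lambda_{L-1}+\alpha_L\tau_L\le2^L\Phi(\epsilon),\qquad\epsilon\Lambda_L\le2^L\bar\Phi(\epsilon). \tag{6}$$

**Lemma 2.7.** *Let $\phi$ be ReLU, let $W$ satisfy (3), and suppose $J_i(W,x)\le\tau_i$ for all $i$. Then $|f_W(x)|\le\min_jM_j\tau_j$. If also $|f_W(x)|\ge\epsilon$, then*

$$\rho_l(x)\le\Lambda_l\|z_l(x)\|\quad(l<L),\qquad\rho_L(x)\le\epsilon\Lambda_L.$$

The set of inputs with a large output depends on $W$. The last lemma shows that only a small family of sets is needed.

**Lemma 2.8.** *Let $\phi$ be ReLU. The class $\mathcal W(\alpha,\tau,M)$ can be split into at most $\exp(C_L\lambda^7\Lambda_{L-2}^2)$ cells. Each cell has a set $G\subset[n]$ such that all of its members satisfy*

$$|f_W(x_t)|<\epsilon\quad(t\notin G),\qquad\rho_{L-1}(x_t)\|g_{L-1}(x_t)\|\le2\epsilon\Lambda_{L-1}\quad(t\in G).$$

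## 3 Networks That Attain the Bounds

All labels in this section equal $1$, and the input is uniform on $2n$ points $\bar x_1,\dots,\bar x_{2n}$. Let $S$ be the set of indices that occur in the sample, so $|S|\le n$. Suppose a network outputs $\epsilon\in(0,1]$ on $S$ and $0$ elsewhere. Its gap is at least

$$\tfrac14\big(1-(1-\epsilon)^2\big)\ge\epsilon/4. \tag{7}$$

### 3.1 A gate that the Hessians do not see

The construction has a signal path and a gate. On training inputs the gate is off. On all other inputs it is amplified until it turns the output off. In both cases, no gradient passes through it.

**Lemma 3.1.** *Let $\bar x_k=e_0+e_k\in\mathbb R^{2n+1}$. Fix a layer $i$ and numbers $\beta_1,\dots,\beta_L\ge1$, and put $\theta=\prod_{j=i+1}^{L-1}\beta_j^{-1}$. There is a pretrained ReLU network such that, for every $S$, changing only layer $i$ gives a network $W$ with output $1$ on $S$ and $0$ elsewhere, and*

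$$\|W_i-W_i^{(s)}\|_F\le3\theta\sqrt n,\qquad\|W_i\|_F\le1+3\theta\sqrt n,\qquad\|W_j\|_+\le3\beta_j\ \ (j\ne i).$$

*On $\mathcal X$, no hidden pre-activation of $W$ vanishes, and $J_j\le B:=4\cdot3^L$ for all $j$. If $i=1$, then the hidden widths are at most two, $J_j\le\sqrt2$ for all $j$, and $\|W_j\|_F\le3\beta_j$ for $j>1$.*

*Proof.* Let $\eta=(2n)^{-1/2}$. Each layer below $i$ is the matrix $P$ given by

$$(Pz)_0=z_0,\qquad(Pz)_k=(1+\eta)z_k-\eta z_0\quad(k\ge1).$$

Then $\phi(P\bar x_k)=\bar x_k$, and the inactive pre-activations equal $-\eta$. Also $\|P\|_+\le1+\eta+\eta\sqrt{2n}\le3$.

Let $w=e_0-2\sum_{k\in S}e_k$. Then $\|w\|\le3\sqrt n$, and $\langle w,\bar x_k\rangle$ is $-1$ on $S$ and $1$ elsewhere.

- If $i=L$, take $W_L=\sum_{k\in S}e_k^\top$.
- If $i=L-1$, take $W_{L-1}=-w^\top$ and $W_L=1$.
- If $i\le L-2$, put $\theta_i=\theta$ and $\theta_j=\beta_j\theta_{j-1}$, so that $\theta_{L-1}=1$. Take $W_L=1$ and

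$$W_i=\begin{pmatrix}e_0^\top\\ \theta w^\top\end{pmatrix},\qquad W_j=\begin{pmatrix}1&0\\-\theta_j&2\beta_j\end{pmatrix}\ \ (i<j<L-1),\qquad W_{L-1}=\begin{pmatrix}1&-2\beta_{L-1}\end{pmatrix}.$$

The pretrained network has a zero row in place of the row that depends on $S$.

In the third case, for $i\le j\le L-2$, the vector $h_j$ equals $(1,-\theta_j)$ on $S$ and $(1,\theta_j)$ elsewhere. Hence $h_{L-1}$ is $1$ on $S$ and $-1$ elsewhere, as in the second case. In both cases, for $i\le j<L$, the vector $g_j$ is the first coordinate vector on $S$ and is zero elsewhere.

In all cases $\|z_j\|\le\sqrt2$. If $i>1$, only units $0$ and $k$ are active below layer $i$, so $\|g_{i-1}\|\le\sqrt5$. Each further layer multiplies this bound by at most $3$. This bounds every $J_j$. The norm bounds follow directly from the matrices. ∎

### 3.2 Proofs of the lower bounds

**Theorem 2.1(b).** Put $\beta_j=M_j\tau_j/\epsilon_*\ge1$. Since $\epsilon_*\le\epsilon_n$, we have $\Phi(\epsilon_*)\ge\epsilon_*\sqrt n$. The index $i$ of the largest term of (2) therefore satisfies

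$$\theta\sqrt n\le L\alpha_i\tau_i/\epsilon_*.$$

Apply Lemma 3.1 with this $i$. Let $\epsilon=\epsilon_*/(6LB)$ and $s_j=\epsilon_*/(6L\tau_j)$. Multiply layer $j$ of both networks by $s_j$, and multiply the inputs by $\epsilon/\prod_js_j$.

The output is multiplied by $\epsilon$, and $J_j$ is now at most $\epsilon B/s_j=\tau_j$. Layer $i$ moves by at most $3s_i\theta\sqrt n\le\alpha_i/2$, and its norm is at most $s_i+\alpha_i/2\le M_i$. Every other layer has norm at most $3s_j\beta_j\le M_j$. So the network lies in $\mathcal W(\alpha,\tau,M)$, and (7) applies. ∎

**Theorem 2.4(b).** Let $B=4\cdot3^{L+1}$ and $\bar\epsilon=6LB\epsilon$. For large enough $C_L$, the hypotheses give $\beta_j:=M_j\tau_j/\bar\epsilon\ge1$ and

$$\bar\Phi(\bar\epsilon)\ge(6LB)^{1-L}\bar\Phi(\epsilon)\ge\bar\epsilon\sqrt n.$$

Let $i\le L$ index the largest term of $\bar\Phi(\bar\epsilon)$. Take the network of Lemma 3.1 at depth $L+1$, and delete its last ReLU and last layer. The result outputs $1$ on $S$ and $-1$ elsewhere, and its $J_j$ are unchanged on $S$.

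Rescale as in the previous proof, with $\bar\epsilon$ in place of $\epsilon_*$. Then (3) holds, every training example is certified, and every other point is misclassified. ∎

**Corollary 2.2(b), lower bound.** Use Lemma 3.1 with $i=1$ and all $\beta_j=\beta=n^{1/(2L-2)}$. Then $\theta\sqrt n=\beta$, so every layer has Frobenius norm at most $4\beta$. Measured from zero, $\Gamma(W)\le6L\beta$. Multiplying the last layer by $\epsilon=\min\{1,\Gamma/(6L\beta)\}$ multiplies both $f_W$ and $\Gamma(W)$ by $\epsilon$. Now apply (7). ∎

**Corollary 2.2(a).** Use Lemma 3.1 with $i=1$ and let $\beta_2\to\infty$. Then $\Gamma(W)\le3\theta\sqrt{2n}\to0$.

For the statement about the unit ball, take $\bar x_k=e_k\in\mathbb R^{2n}$. Let $w_k=-1$ on $S$ and $w_k=1$ elsewhere. Writing $x[k]$ for coordinates, define

$$D(x)=\sum_kx[k]-4\sum_{k<k'}\min\{|x[k]|,|x[k']|\},\qquad f(x)=\phi\Big(D(x)-\frac2\theta\,\phi(\theta\langle w,x\rangle)\Big).$$

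Since $\min\{|a|,|b|\}=|a|+|b|-\frac12(|a+b|+|a-b|)$, this is a three-layer ReLU network. It outputs $1$ on $S$ and $0$ on the other support points. The pretrained network has a zero row in place of $\theta w$, so the displacement is $\theta\sqrt{2n}$.

Suppose the outer ReLU is active at some $x$. Let $k$ maximize $|x[k]|$, and put $R=\sum_{k'\ne k}|x[k']|$. Then $0<D(x)\le x[k]-3R$.

If $w_k=1$, then $\langle w,x\rangle\ge x[k]-R\ge D(x)$, which would turn the outer ReLU off. Hence $w_k=-1$ and $\langle w,x\rangle\le R-x[k]<0$.

So the gate coordinate of $g_1$ vanishes at every input, and $J_1$ is bounded on the unit ball independently of $\theta$ and $S$. Let $\theta\to0$. For $L>3$, append scalar layers of weight one. ∎

**Theorem 2.3(b).** Choose $s,s'$ that violate (5) with constant $K'$, and take $\bar x_k=e_k$. Both pretrained hidden units have all incoming weights equal to $s$. The output weights are $(a,-a)$, where $a=1/(\phi(s')-\phi(s))$.

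Change the weights of the first unit to $s'$ on the coordinates in $S$. The output is $1$ on $S$ and $0$ elsewhere, and

$$\Gamma(W)\le|s-s'|\sqrt n\cdot\sqrt2\,|a|\max\{|\phi'(s)|,|\phi'(s')|\}\le\sqrt{2n}/K'.\qquad∎$$

## 4 Conclusion

Layerwise Hessians at the fine-tuned weights control the generalization of ReLU networks without any smoothness assumption. They add across the last two layers and multiply below them. The resulting rate is tight up to logarithms at every fixed depth.

These are worst-case results for scalar outputs. We have not optimized the logarithms or the dependence on depth, and we do not claim that gradient descent finds the networks of Section 3. What the lower bounds show is that an explanation of the empirical success of (1) in deep ReLU networks must use information beyond (1).

Two questions remain. First, which property of training rules out hidden gates? Second, what is the rate for deep leaky ReLU networks, whose units are never fully off?

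## Appendix A Proofs of the Upper Bounds

Write $\mathcal R=\frac1n\mathbb E\sup_W\sum_t\sigma_tf_W(x_t)$. There are finitely many sign vectors, so it suffices to bound $\mathcal R$ for finite subclasses. We use four standard facts.

**(F1) Symmetrization** [3]. For a loss in $[0,b]$ that is $\kappa$-Lipschitz in the output, the gap is at most $2\kappa\,\mathbb E\mathcal R+b\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. For our squared loss with $|f|\le1$, this is $4\,\mathbb E\mathcal R+\Delta$.

**(F2) Contraction** [8, Theorem 4.12]. If each $\varphi_t$ is $1$-Lipschitz and vanishes at zero, then

$$\mathbb E\sup_\psi\Big|\sum_t\sigma_t\varphi_t(\psi_t)\Big|\le2\,\mathbb E\sup_\psi\Big|\sum_t\sigma_t\psi_t\Big|.$$

**(F3) Maximal inequalities.** For unit vectors $v_1,\dots,v_N$, we have $\mathbb E\max_k|\langle\sigma,v_k\rangle|\le\sqrt{2\log(2N)}$. If $X_1,\dots,X_N$ are functions of $n$ signs, each changing by at most $2b$ when one sign flips, then

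$$\mathbb E\max_kX_k\le\max_k\mathbb EX_k+b\sqrt{2n\log N}.$$

**(F4) Covers from shattering** [1]. A set $\Psi$ *shatters* $I$ at scale $\gamma$ if there are levels $s_t$ such that, for every $\sigma\in\{\pm1\}^I$, some $\psi\in\Psi$ has $\sigma_t(\psi_t-s_t)\ge\gamma$ for all $t\in I$.

Let $0<r\le1$, and suppose $\Psi\subset[0,1]^n$ shatters no set of more than $d$ coordinates at scale $r/8$. Then $\Psi$ can be split into at most $\exp(Cd\log^2(2n/r))$ cells of $\ell_\infty$-diameter at most $r$.

### A.1 Proof of Theorem 2.1(a)

We show that, for every $\epsilon>0$ and all inputs in $\mathcal X$,

$$\mathcal R\le\epsilon+C_L\lambda^{7/2}\,\Phi(\epsilon)/\sqrt n. \tag{8}$$

Take a cell $\mathcal C$ from Lemma 2.8, with its set $G$, and let

$$X_{\mathcal C}=\sup_{W\in\mathcal C}\sum_{t\in G}\sigma_tf_W(x_t).$$

By Lemma 2.5, we may apply Lemma 2.6 on $G$ with $a=W_L^\top$ and the pre-activations of layer $L-1$. For members of the cell,

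$$Q^2=\sum_{t\in G}\rho_{L-1}(x_t)^2\|g_{L-1}(x_t)\|^2\le4n\epsilon^2\Lambda_{L-1}^2,\qquad U^2\le n\tau_L^2,\qquad\|a-a'\|\le2\alpha_L.$$

Compare every member with one fixed member, for which $\mathbb ET'=0$. By (6),

$$\mathbb EX_{\mathcal C}\le C_L\lambda^{5/2}\sqrt n\,\Phi(\epsilon).$$

Lemma 2.7 gives $|f_W|\le M_{L-1}\tau_{L-1}$. By (F3), taking the maximum over cells adds at most

$$C_L\lambda^{7/2}\sqrt n\,M_{L-1}\tau_{L-1}\Lambda_{L-2}\le C_L\lambda^{7/2}\sqrt n\,\epsilon\Lambda_{L-1}.$$

The inputs outside $G$ contribute at most $n\epsilon$. Together with (6), this proves (8).

Take $\epsilon=\epsilon_n$. We also have $\mathcal R\le\min\{1,\min_jM_j\tau_j\}$ by (4) and Lemma 2.7. Hence $\mathcal R\le C_L\lambda^{7/2}\epsilon_*$, and (F1) completes the proof. ∎

### A.2 Proofs of the remaining upper bounds

**Theorem 2.3(a).** By Lemma 2.5, the first layer is admissible with scale $\rho_1(x_t)=\alpha_1\|x_t\|$. In Lemma 2.6,

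$$Q^2=\alpha_1^2\sum_tJ_1(W,x_t)^2\le n\alpha_1^2\tau_1^2,\qquad U^2=\sum_tJ_2(W,x_t)^2\le n\tau_2^2,\qquad\|a-a'\|\le2\alpha_2.$$

Compare with one fixed member of the class, take expectations, and apply (F1). ∎

**Theorem 2.4(a).** The set $\mathcal X_0=\{x:\rho_L(x)\le\epsilon\Lambda_L\}$ depends on neither $W$ nor the sample. Define a loss equal to $\min\{1,\max\{0,1-yf/\epsilon\}\}$ on $\mathcal X_0$, and to $1$ elsewhere. It dominates the classification error. By Lemma 2.7, it vanishes on certified examples.

By Lemma 2.5, the outputs on the sample have the form $f^{(s)}+A\rho_L\odot\psi$, with $A\le1$ and $\psi\in\Psi_L$. By (F2), the functions $f_W\mathbf 1_{\mathcal X_0}$ have Rademacher complexity at most $C_L\epsilon\Lambda_L\sqrt{\lambda/n}$. Apply (F1) with $\kappa=1/\epsilon$, and then (6). ∎

**Corollary 2.2(b).** Let $\epsilon=\Gamma n^{-1/(2L-2)}$. The networks with $|f_W|<\epsilon$ on the whole sample have complexity at most $\epsilon$.

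Any other network has $|f_W(x_t)|\ge\epsilon$ for some $t$. Multiplying the inequalities (12) below, and using $J_L=\|z_{L-1}\|$, gives $\epsilon^{L-1}\|x_t\|\le\prod_jJ_j(W,x_t)$. So $\Pi=\prod_j\|W_j\|_F$ satisfies

$$\epsilon\le\Pi\|x_t\|\le\epsilon(\Gamma/\epsilon)^L\le n\epsilon.$$

Thus $\Pi\in(2^{k-1},2^k]$ for one of at most $n(\log_2n+2)$ integers $k$, which are determined by the inputs.

Rescale the layers so that $\|W_1\|_F=\Pi$ and all other Frobenius norms equal one. This changes neither $f_W$ nor $\Gamma(W)$. The network now lies in the class with

$$\alpha=M=(2^k,1,\dots,1),\qquad\tau_j=2\Gamma/M_j.$$

For that class, $\Phi(\epsilon)\le C_L\Gamma(\Gamma/\epsilon)^{L-2}=C_L\epsilon\sqrt n$. By (8), its complexity is at most $C_L\lambda^{7/2}\epsilon$.

All outputs are bounded by $2\Gamma$. By (F3), the union of these classes adds at most $C\Gamma\sqrt{\lambda/n}\le C\sqrt\lambda\,\epsilon$. Apply (F1). ∎

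### A.3 Proof of Lemma 2.5

Write $V_l=W_l-W_l^{(s)}$, with rows $v_u$. The first claim follows by induction from

$$h_l-h_l^{(s)}=W_l(z_{l-1}-z_{l-1}^{(s)})+V_lz_{l-1}^{(s)}. \tag{9}$$

For the second, we use a rounding observation. A nonnegative vector with at most $m$ entries and norm at most $1/2$ can be rounded up to a vector with entries in $\mathcal A$ and norm at most $1$. Indeed, each entry increases by at most $1/(2\sqrt m)$.

Let $\Omega$ consist of the vectors with coordinates $\langle e,z_{l-1}^{(s)}(x_t)\rangle/\|z_{l-1}^{(s)}(x_t)\|$, where $\|e\|\le1$. This set is $1$-regular by Cauchy–Schwarz. For $l=1$, round up $\|v_u\|/(2\alpha_1)$ to obtain $A_u$, and take $\Psi_1=2\Omega$.

Now let $l\ge2$, and suppose $\Psi_{l-1}$ is $c$-regular. Let $b^u$ be the pretrained pre-activations of layer $l-1$. Let $\Xi$ be the absolutely convex hull of the vectors

$$\frac{\phi(b^u+A\rho_{l-1}\odot\psi)-\phi(b^u)}{A\rho_{l-1}},\qquad u\le m,\quad A\in\mathcal A,\quad\psi\in\Psi_{l-1},$$

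where division is coordinatewise. For each of the at most $m^2$ pairs $(u,A)$, this is a coordinatewise contraction of $\psi$. By (F2) and (F3), $\Xi$ is $4c$-regular.

Let $A=(A_u)$ be the coefficients representing layer $l-1$ of $W$. By (9), there are $\chi^u\in\Xi$ and $\omega^u\in\Omega$ such that the displacement of unit $u$ of layer $l$ at $x_t$ is

$$(|W_l|A)_u\,\rho_{l-1}(x_t)\,\chi^u_t+\|v_u\|\,\|z_{l-1}^{(s)}(x_t)\|\,\omega^u_t.$$

The vector with entries $\frac14\max\{(|W_l|A)_u/M_l,\ \|v_u\|/\alpha_l\}$ has norm at most $1/2$, by (3). Round it up to obtain the new coefficients.

Put $\vartheta_t=M_l\rho_{l-1}(x_t)/\rho_l(x_t)\in[0,1]$. The sets $\Xi$ and $\Omega$ are convex and contain zero, so layer $l$ is admissible with

$$\Psi_l=\{4\vartheta\odot\chi+4(1-\vartheta)\odot\omega:\ \chi\in\Xi,\ \omega\in\Omega\}.$$

This set does not depend on $W$, and it is $8(4c+1)$-regular by (F2). ∎

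### A.4 Proof of Lemma 2.6

We may assume that $\Psi$ is finite. For $v\in\mathbb R^n$, let

$$X(v)=\langle\sigma,\phi(v)\rangle,\qquad q(v)=\|\rho\odot\phi'(v)\|.$$

If $|v_t-v_t'|\le r\rho_t$ for all $t$, then (5) gives $\|\phi(v)-\phi(v')\|\le Kr\,(q(v)+q(v'))$.

**Step 1: chaining through the flattest point of each cell.** If $\Psi$ shatters $I$ at scale $\gamma$, regularity gives $\gamma|I|\le c\sqrt{\lambda|I|}$. Hence $|I|\le c^2\lambda/\gamma^2$.

Let $k_0=\lceil\frac12\log_2n\rceil$. By (F4), for each $0\le k\le k_0$ we can split $\Psi$ into $N_k$ cells of diameter at most $2c\,2^{-k}$, with

$$N_0=1,\qquad\log N_k\le C4^k\lambda^3.$$

A *state* of unit $u$ is a vector $v=b^u+A\rho\odot\psi$, together with its representation. For each $(u,A)$ and each cell, choose a state that minimizes $q$ as $\psi$ ranges over that cell. Let $\pi_kv$ be the state chosen for the level-$k$ cell of $v$. Then $q(\pi_kv)\le q(v)$. Consequently,

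$$\|\phi(\pi_kv)-\phi(\pi_{k-1}v)\|\le12cK2^{-k}Aq(v),$$

$$|X(v)-X(\pi_{k_0}v)|\le\sqrt n\,\|\phi(v)-\phi(\pi_{k_0}v)\|\le4cKAq(v).$$

At level $k\ge1$ there are at most $m^2N_kN_{k-1}$ differences $\phi(\pi_kv)-\phi(\pi_{k-1}v)$. Normalize the nonzero ones, and let $Z_k$ be their largest absolute inner product with $\sigma$. By (F3), $\mathbb EZ_k\le C2^k\lambda^{3/2}$.

For states $v,v'$ of the same unit, with coefficients $A,A'$,

$$\|\phi(\pi_0v)-\phi(\pi_0v')\|\le cK(A+A')(q(v)+q(v')).$$

There are at most $m^3$ such differences. Define $Z_0$ from them in the same way, so that $\mathbb EZ_0\le C\sqrt\lambda$.

Set $Y=c\,(4+Z_0+12\sum_{k=1}^{k_0}2^{-k}Z_k)$. Then $\mathbb EY\le Cc\lambda^{5/2}$, and telescoping gives

$$|X(v)-X(v')|\le KY(A+A')(q(v)+q(v')). \tag{10}$$

**Step 2: a single state.** For each $(u,A)$, let $v^\circ$ be a state minimizing $KAq(v)+\|\phi(v)\|$. Let $Y'$ be the maximum of $|X(v^\circ)|/\|\phi(v^\circ)\|$ over these at most $m^2$ states. Then $\mathbb EY'\le C\sqrt\lambda$. Comparing $v$ with $v^\circ$ by (10), and using minimality, gives

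$$|X(v)|\le(4Y+Y')\big(KAq(v)+\|\phi(v)\|\big). \tag{11}$$

**Step 3: summing over units.** Fix a unit $u$, with states $v,v'$ in the two networks. By symmetry, assume $|a_u'|\le|a_u|$. Write

$$a_uX(v)-a_u'X(v')=a_u'\big(X(v)-X(v')\big)+(a_u-a_u')X(v).$$

Apply (10) to the first term and (11) to the second. Since $|a_u'|\le|a_u|$ and $|a_u-a_u'|\le2|a_u|$, the absolute value is at most $9Y+2Y'$ times

$$K(A_u+A_u')\big(|a_u|q(v)+|a_u'|q(v')\big)+|a_u-a_u'|\big(\|\phi(v)\|+\|\phi(v')\|\big).$$

Sum over $u$, using Cauchy–Schwarz and $\sum_u(A_u+A_u')^2\le4$. The lemma follows with $Z=18Y+4Y'$.

Restricting to a subset of the coordinates preserves regularity with the same $\lambda$, so the same proof applies there. ∎

### A.5 Proof of Lemma 2.7

ReLU satisfies $\phi(s)=s\phi'(s)$. Downward induction therefore gives

$$f_W(x)=\langle g_l,h_l\rangle=\langle g_l,W_lz_{l-1}\rangle\qquad\text{for every }l.$$

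Hence $|f_W(x)|\le M_l\tau_l$.

For $l<L$, the vector $g_l$ vanishes on inactive units, so also $f_W(x)=\langle g_l,z_l\rangle$. If $|f_W(x)|\ge\epsilon$, it follows that

$$\epsilon\|z_{l-1}\|\le\|g_l\|\,\|z_l\|\,\|z_{l-1}\|=J_l\,\|z_l\|\qquad(l<L). \tag{12}$$

By Lemma 2.5, $\|z_{l-1}^{(s)}\|\le\|z_{l-1}\|+\rho_{l-1}$. Since $\alpha_l\le M_l$, every input satisfies

$$\rho_l\le2M_l\rho_{l-1}+\alpha_l\|z_{l-1}\|. \tag{13}$$

Assume $\rho_{l-1}\le\Lambda_{l-1}\|z_{l-1}\|$, which holds for $l=1$. Then $\rho_l\le(2M_l\Lambda_{l-1}+\alpha_l)\|z_{l-1}\|$. For $l<L$, inequality (12) bounds this by $\Lambda_l\|z_l\|$. For $l=L$, the identity $\|z_{L-1}\|=J_L$ bounds it by $\epsilon\Lambda_L$. ∎

### A.6 Proof of Lemma 2.8

Write $\Lambda=\Lambda_{L-2}$, and define

$$p_W(t)=\frac{\Lambda\,\|z_{L-2}(x_t)\|}{\rho_{L-2}(x_t)},\qquad r_W(t)=\min\{1,p_W(t)\}.$$

Here we set $p_W(t)=1$ when the denominator is zero. By Lemma 2.7, $|f_W(x_t)|\ge\epsilon$ implies $r_W(t)=1$.

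**Step 1: cells of diameter $1/2$ suffice.** Suppose the vectors $r_W$ in a cell differ by at most $1/2$ in every coordinate. Let $G$ be the set of $t$ at which some member has $r_W(t)=1$.

Outside $G$, all members have $|f_W(x_t)|<\epsilon$. On $G$, all members have $r_W(t)\ge1/2$, so $\rho_{L-2}\le2\Lambda\|z_{L-2}\|$. By (13) and (4),

$$\rho_{L-1}\|g_{L-1}\|\le(4M_{L-1}\Lambda+\alpha_{L-1})\,\tau_{L-1}\le2\epsilon\Lambda_{L-1}.$$

**Step 2: counting cells.** If $\Lambda\le1/4$, then Lemma 2.5 gives $|p_W(t)-p_{W'}(t)|\le2\Lambda\le1/2$, and one cell suffices. This includes the case $L=2$.

Assume $\Lambda>1/4$. Suppose the vectors $r_W$ shatter a nonempty set $I$ at scale $1/16$, with levels $s_t$. On $I$, we must have $\rho_{L-2}(x_t)>0$ and $s_t\in[1/16,15/16]$.

For each $\sigma\in\{\pm1\}^I$, choose a witness, and write $p_t$ for its value of $p_W(t)$. Then $\sigma_t(p_t-s_t)\ge1/16$, and so

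$$\sigma_t(p_t^2-s_t^2)=|p_t^2-s_t^2|\ge\max\{1/256,\ p_t^2-1\}\ge\frac{1+p_t^2}{513}. \tag{14}$$

Apply Lemma 2.6 on $I$ to the witnesses, with the convex activation $s\mapsto\max\{s,0\}^2$ and all $a_u=1$. As units, take the pre-activations of layer $L-2$ multiplied coordinatewise by $\Lambda/\rho_{L-2}$. By Lemma 2.5, these are admissible with the constant scale vector $\Lambda$. Moreover,

$$T=\sum_{t\in I}\sigma_tp_t^2,\qquad Q^2=4\Lambda^2\sum_{t\in I}p_t^2.$$

Let $p'$ belong to the witness of the all-negative pattern, so that $p_t'\le1$ on $I$. Put $H^2=\sum_{t\in I}(1+p_t^2)$. Then $H\ge\sqrt{|I|}$ and $Q,Q'\le2\Lambda H$. Summing (14) and comparing with $p'$ gives

$$\frac{H^2}{513}\le4Z\Lambda H+\Big|\sum_{t\in I}\sigma_t\big(p_t'^2-s_t^2\big)\Big|.$$

The last sum has fixed coefficients in $[-1,1]$, so its expected absolute value is at most $\sqrt{|I|}$. Divide by $H$ and take expectations:

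$$\sqrt{|I|}\le513\,(4\Lambda\,\mathbb EZ+1)\le C_L\lambda^{5/2}\Lambda.$$

By (F4) with $r=1/2$, the vectors $r_W$ can be split into at most $\exp(C_L\lambda^7\Lambda^2)$ cells of diameter at most $1/2$. Step 1 completes the proof. ∎
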